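# Regularization in Batch Normalization at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2019) decomposed batch normalization (BN) in a single-layer perceptron into population normalization (PN) and gamma decay. Their formula has no error bound, smooths the ReLU, and treats a sample as independent of its own batch. This work proves a decomposition for BN as it is actually computed, in networks of any depth with exact ReLU units, convolutions and residual connections. It holds for every data distribution with four moments, all weights and scale parameters, and almost all shift parameters. With batches of size $M$ drawn from $P$ samples, the BN loss equals the PN loss plus $(1/M-1/P)\mathcal R$, up to $o(1/M)$. The regularizer $\mathcal R$ is explicit. It consists of a gamma decay that couples the layers and a further term, gamma drift, which can reverse the predicted effect of BN even for one neuron. Examples show that the moment condition, the restriction to almost all shifts, and the order of the remainder are sharp.

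## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) standardizes hidden values with statistics of the current batch. These statistics are random, and their noise is widely believed to regularize training. A neuron with BN computes

$$
z=g(u),\qquad u=\gamma\frac{h-\mu_{\mathcal B}}{\sigma_{\mathcal B}}+\beta,\qquad h=\mathbf w^{\mathsf T}\mathbf x. \tag{1}
$$

Here $g$ is the activation, $\gamma$ and $\beta$ are the scale and the shift, and $\mu_{\mathcal B},\sigma_{\mathcal B}$ are the mean and standard deviation of $h$ over $M$ samples. PN uses population statistics instead.

Let $Z$ be the standardized version of $h$ and let $\rho=\mathbb EZ^4-3$. For a loss $A(u)-yu$, the main theorem of Luo et al. (2019), in the general form reached in its proof, reads

$$
\mathcal L_{\rm BN}\simeq\mathcal L_{\rm PN}+\frac{\gamma^2}{M}\Big(\frac{\rho+2}{8}\,\mathbb E[A''(u)Z^2]+\frac12\,\mathbb E[A''(u)]\Big),\qquad u=\gamma Z+\beta. \tag{2}
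$$

The derivation replaces $\mu_{\mathcal B}$ and $\sigma_{\mathcal B}$ by Gaussians that are independent of each other and of the sample. It replaces ReLU by softplus and does not bound the Taylor remainder. Its extension to deep networks perturbs one layer at a time and assumes independent neurons. We remove all of these simplifications. Sec. 1.1 lists the results, and Sec. 1.2 compares them with earlier work.

### 1.1 Overview of Results

- First, Sec. 2 finds the exact term of order $1/M$ when all layers are normalized on the same batch (Theorem 1). No density or independence assumption is placed on the hidden values. For one neuron, the result recovers both terms of Eqn. (2) and shows that three more terms have the same order (Corollary 1).

- Second, Sec. 3 considers optimization. For smooth networks and bounded data, the error is $O(M^{-3/2})$ uniformly over compact sets of parameters, so the decomposition applies to trained parameters (Theorem 2). We also show that Eqn. (2) can mispredict both the size and the sign of the change in the optimal $\gamma$.

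- Third, Sec. 4 proves that Theorem 1 is sharp. Four moments are needed, the remainder can be arbitrarily close to order $1/M$, and at exceptional shifts the gap between BN and PN can have order $M^{-1/2}$.

### 1.2 Related Work

**Normalization.** Goyal et al. (2017) and Lian & Liu (2018) pointed out that the BN objective depends on the batch size. Teye et al. (2018) and Shekhovtsov & Flach (2018) modeled the batch statistics as injected noise. Summers & Dinneen (2020) and Kosson et al. (2023) studied the dependence of a sample on its own batch statistics, mainly by experiment. Balestriero & Baraniuk (2022) and Qi et al. (2026) analyzed how BN moves the linear regions of a ReLU network. To our knowledge, Eqn. (2) remains the closest result to ours, and no expansion with a proved remainder is available for deep ReLU networks with BN.

**Regularization.** The conversion of noise into a curvature penalty goes back to Bishop (1995), and was applied to dropout by Wager et al. (2013). The comparison of BN with PN, and the expression of the penalty through $\gamma$, are due to Luo et al. (2019).

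**Asymptotic Statistics.** The batch loss is a functional of an empirical measure, so we are computing a plug-in bias. For smooth functionals and estimating equations, such expansions are well known (von Mises, 1947; Rilstone et al., 1996; Newey & Smith, 2004; Chassagneux et al., 2022). So is their division into a curvature term and an own-observation term. Theorem 2 follows that method. For nonsmooth quantile estimators, Phillips (1991) used delta functions heuristically, and Franguridi et al. (2021) obtained a rigorous bias formula under density assumptions.

These results do not give Theorem 1. A ReLU network is not smooth, and its hidden values can have atoms even when its input is Gaussian. Our main technical step is to prove that its expected loss nevertheless has a second-order expansion at almost every shift.

## 2 A Probabilistic Description of BN

**Networks.** A sample is a vector $\xi=(\mathbf x,y)$ with distribution $\mathcal D$. The network has finitely many units, divided into channels $I_1,\dots,I_K$. We write $\operatorname{avg}_k$ for the average over $i\in I_k$. A unit $i\in I_k$ computes

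$$
z_i=g_i(u_i),\qquad u_i=\gamma_kn_i+\beta_k+e_i,\qquad n_i=\frac{h_i-\mu_k}{\sigma_k}. \tag{3}
$$

Both $h_i$ and the skip input $e_i$ are affine functions of $\mathbf x$ and of the outputs of earlier channels. Their coefficients are the weights. With $\mathbb E_M$ denoting the batch average, BN uses

$$
\mu_k=\mathbb E_M\operatorname{avg}_kh_i,\qquad \sigma_k^2=\epsilon_k+\mathbb E_M\operatorname{avg}_k(h_i-\mu_k)^2,
$$

where $\epsilon_k\ge0$. We set $n_i=0$ if $\sigma_k=0$. The population network uses $\mathbb E$ in place of $\mathbb E_M$ in every channel.

A fully connected neuron is a channel with one unit, and a convolutional channel has one unit per position. A channel with $h_i\equiv0$ and $\epsilon_k>0$ is unnormalized.

**Loss Functions.** A sample incurs the loss $\ell(z,\xi)$. Let $T(\mathcal B)$ be the average loss on a batch $\mathcal B$ normalized by its own statistics. Write $T_M$ for this quantity on $M$ independent samples, and $\mathcal L$ for the expected loss of the population network. For a training set $\mathcal S$ of $P\ge M\ge2$ independent samples, put

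$$
\mathcal L_{\rm BN}=\binom PM^{-1}\sum_{\mathcal B\subset\mathcal S,\ |\mathcal B|=M}T(\mathcal B),\qquad \mathcal L_{\rm PN}=T(\mathcal S).
$$

**Assumptions.**

- (A1) $g_i(u)=\tilde g_i(u)+\kappa_i\max(u,0)$, where $\tilde g_i$ is $C^2$ with bounded first and second derivatives. We call $i$ *kinked* if $\kappa_i\ne0$.
- (A2) $\ell$ is $C^2$ in $(z,\xi)$ with bounded Hessian.
- (A3) $\mathbb E|\xi|^4<\infty$.

These cover ReLU, leaky ReLU, softplus, GELU, tanh and identity units. They also cover the squared and cross-entropy losses after an affine readout.

**Batch Statistics as Parameter Noise.** From now on $\mu_k,\sigma_k$ denote the population values. Suppose all $\sigma_k>0$, which is automatic when $\epsilon_k>0$. The *frozen network* keeps $\mu_k,\sigma_k$ constant and replaces $\theta_k=(\gamma_k,\beta_k)$ by a free variable $\vartheta_k\in\mathbb R^2$. We write $\nabla$ and $\nabla_k$ for derivatives in $\vartheta$ and $\vartheta_k$. Quantities without an argument are evaluated at $\vartheta=\theta$. Define

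$$
\phi_k=\operatorname{avg}_k\Big(\tfrac12\big(n_i^2-1+\epsilon_k/\sigma_k^2\big),\ n_i\Big)\in\mathbb R^2. \tag{4}
$$

This function depends only on $\xi$ and $\vartheta_1,\dots,\vartheta_{k-1}$, and it has mean zero at $\theta$.

If $\mathbb E_M\phi_k=(s,m)$, the batch statistics of channel $k$ are $\mu_k+\sigma_km$ and $\sigma_k\sqrt{1+2s-m^2}$. Hence BN acts on this channel exactly as the frozen network does with

$$
\begin{aligned}
\vartheta_k(s,m)&=\Big(\frac{\gamma_k}{\sqrt{1+2s-m^2}},\ \beta_k-\frac{\gamma_km}{\sqrt{1+2s-m^2}}\Big)\\
&=\theta_k-\gamma_k\,(s,m)+\gamma_k\,b(s,m)+O(|s|^3+|m|^3),
\end{aligned} \tag{5}
$$

where $b(s,m)=\big((3s^2+m^2)/2,\ sm\big)$.

### 2.1 The Regularization Form

The regularizer is built from a forward recursion, a backward recursion and a Hessian.

The forward recursion gives the influence of one sample on the statistics of channel $k$:

$$
\psi_k=\phi_k-\sum_{j<k}\gamma_j\,\mathbb E[\nabla_j\phi_k]\,\psi_j. \tag{6}
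$$

The backward recursion defines constant vectors $\lambda_K,\dots,\lambda_1\in\mathbb R^2$ and a corrected loss:

$$
\Psi=\ell+\sum_k\lambda_k\cdot\phi_k,\qquad\lambda_k=-\gamma_k\,\mathbb E\nabla_k\Psi. \tag{7}
$$

This is not circular, because $\nabla_k\Psi$ involves only those $\lambda_j$ with $j>k$.

Let $D_i$ be the back-propagated derivative of $\Psi$ with respect to $z_i$ in the frozen network. For a kinked unit, let $\nu_i$ be the weak limit of the measures $(2r)^{-1}\mathbf 1\{|u_i|\le r\}\,\mathcal D(d\xi)$ as $r\downarrow0$. It describes the density of samples at the kink. The Hessian is

$$
H=\mathbb E\nabla^2\Psi+\sum_{i\text{ kinked}}\kappa_i\int D_i\,\nabla u_i\nabla u_i^{\mathsf T}\,d\nu_i, \tag{8}
$$

and $H_{jk}$ denotes its $2\times2$ blocks. Finally, define

$$
\mathcal R=\underbrace{\sum_{j,k}\zeta_{jk}\gamma_j\gamma_k}_{\text{gamma decay}}+\underbrace{\sum_k\eta_k\gamma_k}_{\text{gamma drift}}, \tag{9}
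$$

$$
\zeta_{jk}=\tfrac12\,\mathbb E[\psi_j^{\mathsf T}H_{jk}\psi_k],\qquad 
\eta_k=\mathbb E[\nabla_k\Psi]\cdot\mathbb E[b(\psi_k)]-\mathbb E[\nabla_k\Psi\cdot\psi_k].
$$

As in Eqn. (2), the coefficients depend on the distribution and on the parameters. They do not depend on $M$ or $P$.

**Theorem 1 (Regularization of BN).** *Assume (A1)–(A3), and fix any weights and any $\gamma\in\mathbb R^K$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^K$, independent of $\ell$ and empty if no unit is kinked, with the following property. For every $\beta\notin\mathcal N$ at which all $\sigma_k>0$, the quantities in Eqns. (6)–(9) exist and are finite. Moreover, as $M\to\infty$,*

$$
\mathbb ET_M=\mathcal L+\frac{\mathcal R}{M}+o\Big(\frac1M\Big), \tag{10}
$$

$$
\sup_{P\ge M}\ \mathbb E\,\Big|\mathcal L_{\rm BN}-\mathcal L_{\rm PN}-\Big(\frac1M-\frac1P\Big)\mathcal R\Big|=o\Big(\frac1M\Big). \tag{11}
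$$

*For every $\beta$ at which all $\sigma_k>0$, including $\beta\in\mathcal N$, both $|\mathbb ET_M-\mathcal L|$ and $\sup_{P\ge M}\mathbb E|\mathcal L_{\rm BN}-\mathcal L_{\rm PN}|$ are $O(M^{-1/2})$.*

The proof is in Appendices B.1–B.4. Eqn. (10) describes the objective of online learning. In Eqn. (11) the absolute value is inside the expectation, so the decomposition holds on a typical training set.

**Corollary 1 (One neuron).** *Consider Eqn. (1) under the conditions of Theorem 1, with $\beta\notin\mathcal N$. Let $f(u)=\ell(g(u),\xi)$, $\tau=\mathbb EZ^3$ and $V(Z)=1+\tau Z+\frac{\rho+2}4Z^2$. Then $\mathcal R=\zeta\gamma^2+\eta\gamma$, where*

$$
\zeta=\frac12\mathbb E[f''V(Z)]+\frac\kappa2\int\partial_z\ell\;V(Z)\,d\nu,\qquad
\eta=\mathbb E\Big[f'\cdot\Big(\frac\tau2+\frac{3(\rho+2)}8Z-\frac{Z^3}2\Big)\Big]. \tag{12}
$$

*The integral is omitted if $\kappa=0$.*

We make four observations.

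- First, the terms $1$ and $\frac{\rho+2}4Z^2$ of $V$ give the penalty in Eqn. (2). The skewness term $\tau Z$ comes from the correlation of $\mu_{\mathcal B}$ and $\sigma_{\mathcal B}$.

- Second, the drift includes the effect of a sample on its own statistics. It vanishes if $\mathbb E[f'\mid Z]=0$, as at the true parameter of a well-specified model. Luo et al. use such a condition to discard their first-order term. However, the gradient of $\eta$ need not vanish there, so the drift still moves the minimizer.

- Third, ReLU contributes through the density of samples at its kink. Pointwise second derivatives miss this term, and it has no fixed sign. For $\ell=(z-y)^2/2$, it contributes $-\frac12\int yV(Z)\,d\nu$ to $\zeta$.

- Fourth, penalties computed one layer at a time cannot simply be added. Stack two BN neurons with identity activation, $\epsilon_1=\epsilon_2=0$ and $\gamma_1>0$. Then $\phi_2=\phi_1$ and $\mathbb E\nabla_1\phi_2=I/\gamma_1$, so Eqn. (6) gives $\psi_2=0$. The second layer adds no noise, because the first has already fixed its batch statistics.

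## 3 Optimization with the Regularizer

Theorem 1 concerns parameters chosen independently of the samples. For smooth networks this restriction can be removed, and the remainder has a rate.

**Theorem 2 (Uniform decomposition).** *In addition to (A1)–(A2), assume that $\xi$ is bounded, all $\epsilon_k>0$, and $\ell$ and all $g_i$ are $C^3$. Let $\Theta$ be a compact set of weights, scales and shifts. There is a constant $C$ such that, for all $P\ge M\ge2$,*

$$
\mathbb E\sup_\Theta\Big|\mathcal L_{\rm BN}-\mathcal L_{\rm PN}-\Big(\frac1M-\frac1P\Big)\mathcal R\Big|\le CM^{-3/2}.
$$

In particular, a minimizer of $\mathcal L_{\rm BN}$ over $\Theta$ minimizes $\mathcal L_{\rm PN}+(1/M-1/P)\mathcal R$ up to an expected error of $2CM^{-3/2}$. The proof is in Appendix B.5.

**Teacher-Student Models.** Two students with one identity neuron and $h=Z$ show the effect of the drift.

- The *linear student* has an atomless input $Z$ with mean 0 and variance 1, label $y=Z$, and loss $(z-y)^2/2$.
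- The *logistic student* has $Z$ uniform on $\{\pm1\}$, shift $\beta=0$, and loss $\log(1+e^z)-yz$. Its label $y\in\{0,1\}$ satisfies $\mathbb E[y\mid Z]=\operatorname{sig}(2Z)$, where $\operatorname{sig}$ is the sigmoid.

**Proposition 1.**

*(i) For the linear student with $\mathbb EZ^4<\infty$, we have $\mathcal R=\frac{\rho+6}8\gamma$, whereas Eqn. (2) gives $\frac{\rho+6}8\gamma^2$. The minimizer of $\mathbb ET_M$ has $\gamma=1-\frac{\rho+6}{8M}+o(1/M)$. Eqn. (2) predicts twice this shrinkage.*

*(ii) For the logistic student, $\mathcal L$ is minimized at $\gamma=2$, where the penalty in Eqn. (2) is increasing in $\gamma$. Nevertheless, for all large $M$, every minimizer of $\mathbb ET_M$ has $\gamma>2$.*

Thus batch noise can enlarge the scale parameter, even in a well-specified convex model. The proof is in Appendix B.6.

## 4 Sharpness Analysis

Each restriction in Theorem 1 is already needed for one neuron. The proof is in Appendix B.7.

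**Proposition 2.**

*(i) **Moments.** For the linear student with $\mathbb EZ^4=\infty$, we have $M(\mathbb ET_M-\mathcal L)\to\infty$ for every $\gamma>0$ and every $\beta$.*

*(ii) **Remainder.** Let $\delta_M>0$ tend to zero. There is a linear student with $\mathbb EZ^4<\infty$ such that $|\mathbb ET_M-\mathcal L-\mathcal R/M|\big/(\delta_M/M)\to\infty$ for every $\gamma\ne0$ and every $\beta$.*

*(iii) **Exceptional shifts.** Let $h=Z$ equal $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. For one ReLU neuron with $\ell=z$ and $(\gamma,\beta)=(1,0)$, we have $\sqrt M(\mathbb ET_M-\mathcal L)\to1/(2\sqrt{2\pi})$.*

## 5 Conclusions

We determined the leading regularizer of BN in deep ReLU networks under an optimal moment condition. It is a coupled gamma decay plus a gamma drift, and the drift can decide the direction in which BN moves a minimizer. Our analysis keeps the network fixed as $M$ grows. The regime in which width or depth grows with $M$, and a version of Theorem 2 for ReLU, are left open.

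# Appendices

## A Notations

We write $\omega=1+|\xi|$, $\mathbb G_M=\sqrt M(\mathbb E_M-\mathbb E)$ and $\mathbb E[F;\Omega]=\mathbb E[F\mathbf 1_\Omega]$. "UI" means uniformly integrable over $M$. Constants $C,c>0$ may depend on the network, the loss and $\mathcal D$, but not on $M$, $P$ or $\xi$. The derivative of $\max(u,0)$ at $0$ is taken to be $0$.

By induction over channels, $n_i,u_i,z_i$ in the frozen network are bounded by $C\omega$ and are $C\omega$-Lipschitz in $\vartheta$ on compact sets. Hence $\ell$, $\phi=(\phi_k)_k$ and $\Psi$ are bounded by $C\omega^2$ and are $C\omega^2$-Lipschitz there. By (A3), $\omega^2$ is square integrable.

## B Proof of Results

### B.1 Almost Every Shift Is Regular

Call $\beta$ *regular* if, for each kinked unit $i$ of the population network, there is a finite measure $\nu_i$ such that:

- (R1) $\sup_{r>0}r^{-1}\mathbb E[\omega^4;|u_i|\le r]<\infty$.
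- (R2) $r^{-1}\mathbb E\,G(u_i/r,\xi)\to\iint G(s,\xi)\,ds\,\nu_i(d\xi)$ as $r\downarrow0$, for every continuous $G$ with compact support.
- (R3) $\nu_i(u_j=0)=0$ for every kinked $j$ outside the channel of $i$.

Condition (R1) gives $\Pr(u_i=0)=0$, and it makes the measures $(2r)^{-1}\mathbf 1\{|u_i|\le r\}\mathcal D$ tight. By (R2) they converge weakly to $\nu_i$, and $\int\omega^4d\nu_i<\infty$. We take $\mathcal N$ to be the set of shifts that are not regular.

**Lemma 1.** *The set $\mathcal N$ is Lebesgue-null.*

*Proof.* First let $U(\xi)$ be any Borel function. Let $p$ be the density of the absolutely continuous part of the law of $-U$. Let $\mathcal D_a$ be a regular conditional law of $\xi$ given $-U=a$, and put $\nu^a=p(a)\mathcal D_a$.

For integrable $F$, consider the signed measure $m_F(\cdot)=\mathbb E[F;-U\in\cdot\,]$. Its absolutely continuous part has density $a\mapsto\int F\,d\nu^a$. Almost every point is a Lebesgue point of this density, and the variation of the singular part has derivative zero almost everywhere (Rudin, 1987, Theorems 7.7 and 7.14). Thus, for almost every $a$,

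$$
\Big|m_F-\Big(\int F\,d\nu^a\Big)\mathrm{Leb}\Big|\big([a-r,a+r]\big)=o(r).
$$

Taking $F=\omega^4$ proves (R1) for $u=U+a$. Next let $F$ range over a countable uniformly dense family of continuous functions with compact support. This proves (R2), with measure $\nu^a$, for all products $G=\chi(s)F(\xi)$ with $\chi$ continuous and compactly supported. Uniform approximation and (R1) extend (R2) to every $G$. Finally, if $E$ is a fixed $\mathcal D$-null set, then $\int\nu^a(E)\,da\le\mathcal D(E)=0$. So $\nu^a(E)=0$ for almost every $a$.

We now use induction over channels. Fix $\beta_1,\dots,\beta_{k-1}$ such that all conditions involving only the first $k-1$ channels hold. For $i\in I_k$ we have $u_i=U_i+\beta_k$, where $U_i$ does not depend on $\beta_k,\dots,\beta_K$. Let $i\in I_k$ be kinked, and let $j$ be any kinked unit of an earlier channel.

Apply the first part to $U_i$ and the null set $E=\{u_j=0\}$. For almost every $\beta_k$, it gives (R1), (R2) and $\nu_i(u_j=0)=0$. In the other direction, $\nu_j$ is a finite measure that does not depend on $\beta_k$. Hence $\nu_j(U_i+\beta_k=0)=0$ for all but countably many $\beta_k$.

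The conditions define Borel sets of shifts. Indeed, (R1) and (R2) can be checked with rational $r$ and countably many test functions. The resulting $\nu_i$ is then a Borel kernel in $\beta$, which makes (R3) Borel. Fubini's theorem completes the induction. ∎

### B.2 Curvature of the Expected Loss

**Lemma 2.** *If $\beta$ is regular and all $\sigma_k>0$, then $H$ is finite and, as $d\to0$,*

$$
\mathbb E\Psi(\theta+d)=\mathbb E\Psi+\mathbb E\nabla\Psi\cdot d+\tfrac12d^{\mathsf T}Hd+o(|d|^2).
$$

*Proof.* Each $\phi_k$ is a polynomial of degree at most two in $(z,\xi)$, so $\Psi$ satisfies (A2). Let $|d|\le1$, write $d_k=(d_k',d_k'')$, and let $\Delta$ denote the change from $\theta$ to $\theta+d$. Define

$$
\Gamma(u,a)=(u+a)_+-u_+-a\mathbf 1\{u>0\}.
$$

This function is positively homogeneous of degree one and is continuous where $u\ne0$. It satisfies

$$
0\le\Gamma(u,a)\le|a|\,\mathbf 1\{|u|\le|a|\},\qquad\int\Gamma(u,a)\,du=a^2/2.
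$$

*Step 1: separating the kinks.* For $i\in I_k$, we have exactly

$$
\begin{aligned}
\Delta u_i&=\gamma_k\Delta n_i+\Delta e_i+(d_k'n_i+d_k'')+d_k'\Delta n_i,\\
\Delta z_i&=g_i'(u_i)\Delta u_i+\varrho_i+\kappa_i\Gamma(u_i,\Delta u_i).
\end{aligned}
$$

Here $\varrho_i$ is the Taylor remainder of $\tilde g_i$, so $|\varrho_i|\le C\omega^2|d|^2$. The increments $\Delta n_i$ and $\Delta e_i$ are linear in the earlier $\Delta z_j$. Therefore $\Delta z=\mathbf A\Delta z+\mathbf f$, where $\mathbf A$ is the bounded, strictly triangular matrix of one-step derivatives and

$$
\mathbf f_i=g_i'(u_i)(d_k'n_i+d_k'')+\big[g_i'(u_i)d_k'\Delta n_i+\varrho_i\big]+\kappa_i\Gamma(u_i,\Delta u_i).
$$

The back-propagated derivatives are $D=(I-\mathbf A^{\mathsf T})^{-1}\partial_z\Psi$. Thus $|D|\le C\omega$ and $\partial_z\Psi\cdot\Delta z=D\cdot\mathbf f$. The first term of $\mathbf f$ contributes $\nabla\Psi\cdot d$. Taylor's theorem in $z$ now gives

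$$
\Delta\Psi=\nabla\Psi\cdot d+\mathcal E(\xi,d)+\sum_i\kappa_iD_i\Gamma(u_i,\Delta u_i),\qquad|\mathcal E|\le C\omega^3|d|^2. \tag{13}
$$

For almost every $\xi$, no kinked unit has $u_i=0$. For such $\xi$, the network is $C^2$ near $\theta$, and the sum in Eqn. (13) vanishes for small $d$. So $\mathcal E=\frac12d^{\mathsf T}\nabla^2\Psi\,d+o(|d|^2)$ pointwise, and $|\nabla^2\Psi|\le C\omega^3$. Dominated convergence yields

$$
\mathbb E\,\mathcal E=\tfrac12d^{\mathsf T}\mathbb E[\nabla^2\Psi]\,d+o(|d|^2).
$$

*Step 2: the contribution of a kink.* Fix a kinked unit $i$. By compactness of the sphere, it suffices to consider sequences $d=r_nv_n$ with $r_n\downarrow0$ and unit vectors $v_n\to v$. Let $\Delta_n$ be the corresponding increment, and put

$$
G_n(s,\xi)=D_i(\xi)\,\Gamma\big(s,\Delta_nu_i(\xi)/r_n\big).
$$

By homogeneity,

$$
r_n^{-2}\,\mathbb E[D_i\Gamma(u_i,\Delta_nu_i)]=r_n^{-1}\,\mathbb E\,G_n(u_i/r_n,\xi),\qquad|G_n(s,\xi)|\le C\omega^2\mathbf 1\{|s|\le C\omega\}.
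$$

Consider a point $(s,\xi)$ such that $s\ne0$ and $u_j(\xi)\ne0$ for all kinked $j$ outside the channel of $i$. By (R3), these points have full $\mathrm{Leb}\otimes\nu_i$ measure. The function $u_i$ involves only earlier activations, so it is jointly $C^1$ near $(\xi,\theta)$. The function $D_i$ involves derivatives only of later activations, so it is continuous at $\xi$. Hence

$$
G_n(s_n,\xi_n)\to D_i(\xi)\,\Gamma(s,\nabla u_i(\xi)\cdot v)\qquad\text{whenever }(s_n,\xi_n)\to(s,\xi).
$$

Multiply $G_n$ by a continuous cutoff with values in $[0,1]$, equal to 1 for $\omega\le2^N$ and to 0 for $\omega\ge2^{N+1}$. The resulting functions are uniformly bounded and have a common compact support. By (R2) and the extended continuous mapping theorem, their integrals converge to the integral of their limit against $\mathrm{Leb}\otimes\nu_i$.

To bound the omitted part, split it over the sets $2^l\le\omega<2^{l+1}$. By (R1), it is at most

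$$
C\sum_{l\ge N}4^{-l}r_n^{-1}\,\mathbb E[\omega^4;|u_i|\le C2^{l+1}r_n]\le C2^{-N},
$$

uniformly in $n$. Also $\int|D_i||\nabla u_i|^2d\nu_i\le C\int\omega^3d\nu_i<\infty$. Letting $N\to\infty$ and integrating over $s$ gives

$$
r_n^{-2}\,\mathbb E[D_i\Gamma(u_i,\Delta_nu_i)]\to\tfrac12\int D_i\,(\nabla u_i\cdot v)^2\,d\nu_i.
$$

Together with Eqn. (13), this proves the lemma. ∎

### B.3 A Bound on Batch Fluctuations

The next lemma combines truncation with standard chaining. It lets us pass from convergence in probability to convergence in mean using only four moments.

**Lemma 3.** *Let $B\subset\mathbb R^q$ be a compact cube centered at $0$. Suppose $F(\xi;0)=0$ and $F(\xi;\cdot)$ is $W(\xi)$-Lipschitz on $B$, with $\mathbb EW^2<\infty$. There are nonnegative random variables $A_M$, bounded in every $L^p$ with $p<\infty$, and $A_M'$, tending to zero in $L^2$, such that for all $t\in B$,*

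$$
|\mathbb G_MF(t)|\le A_M+CA_M', \tag{14}
$$

$$
\sqrt M\,|\mathbb G_MF(t)|\le A_M(1+\sqrt M|t|)^{3/2}+A_M'\sqrt M|t|. \tag{15}
$$

*If $W$ is bounded, then $A_M'=0$ for large $M$.*

*Proof.* Put $F_0=F\mathbf 1\{W\le\sqrt M\}$ and $A_M'=\sqrt M(\mathbb E_M+\mathbb E)(W\mathbf 1\{W>\sqrt M\})$. Then $|\mathbb G_M(F-F_0)(t)|\le A_M'|t|$. With $a_M=\mathbb E[W^2;W>\sqrt M]$, we have $\|A_M'\|_2\le\sqrt{a_M}+2a_M\to0$.

For $p>\max(q,2)$, Rosenthal's inequality gives

$$
\mathbb E|\mathbb G_M(F_0(t)-F_0(t'))|^p\le C_p|t-t'|^p\Big((\mathbb EW^2)^{p/2}+M^{1-p/2}\mathbb E[W^p;W\le\sqrt M]\Big)\le C_p'|t-t'|^p.
$$

For a continuous process with such increments, the $L^p$ norm of its oscillation on a set is at most $C\int_0^{\rm diam}N(x)^{1/p}dx$. Here $N(x)$ is the $x$-packing number of the set (van der Vaart & Wellner, 1996, Corollary 2.2.5). Since $p>q$, the variable

$$
\operatorname{osc}(r)=\sup_{t\in B,\ |t|\le r}|\mathbb G_MF_0(t)|
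$$

satisfies $\|\operatorname{osc}(r)\|_p\le C_pr$. Hence

$$
A_M=\operatorname{osc}(\operatorname{diam}B)+\sqrt M\sum_{l\ge0}2^{-3(l-1)/2}\operatorname{osc}(2^l/\sqrt M)
$$

is bounded in $L^p$. Its first term gives Eqn. (14). For Eqn. (15), use the smallest $l\ge0$ with $\sqrt M|t|\le2^l$, for which $2^{l-1}\le1+\sqrt M|t|$. ∎

We also use Lemma 19.31 of van der Vaart (1998). It states that if, in addition, $F(\xi;\cdot)$ is almost surely differentiable at $0$ with derivative $\dot F$, then every random sequence $v_M=O_p(1)$ satisfies

$$
\sqrt M\,\mathbb G_MF(v_M/\sqrt M)=v_M\cdot\mathbb G_M\dot F+o_p(1). \tag{16}
$$

### B.4 Proof of Theorem 1 and Corollary 1

Let $B=[-\frac14,\frac14]^{2K}$. For $t=(t_1,\dots,t_K)\in B$, let $\vartheta(t)$ be given by Eqn. (5). This map is smooth on $B$. We abbreviate $\phi(\xi;\vartheta(t))$ to $\phi[t]$, and likewise for $\ell$ and $\Psi$. When $t$ is random, expressions such as $\mathbb E\phi[t]$ integrate over $\xi$ only.

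*Step 1: locating the batch statistics.* This step does not use regularity of $\beta$. Put $Y_M=\sup_{t\in B}|\mathbb G_M\phi[t]|$.

For square-integrable $F$, the sequence $|\mathbb G_MF|^2$ is UI, because it converges in law and its mean equals that of its limit. Applying Eqn. (14) to the coordinates of $\phi[t]-\phi[0]$ shows that $Y_M^2$ is UI.

Define successively $\hat t_k=\mathbb E_M\phi_k[\hat t]$. The right side involves only $\hat t_1,\dots,\hat t_{k-1}$. As long as these lie in $[-\frac14,\frac14]^2$, the Lipschitz bound and $\mathbb E\phi[0]=0$ give

$$
|\hat t_k|\le Y_M/\sqrt M+C\sum_{j<k}|\hat t_j|.
$$

Thus, for small enough $c$, the recursion stays in $B$ on the event $\Omega_M=\{Y_M\le c\sqrt M\}$. By Eqn. (5) and induction over channels, the BN network then agrees on the batch with the frozen network at $\vartheta(\hat t)$. So on $\Omega_M$,

$$
\hat t=\mathbb E_M\phi[\hat t],\qquad T_M=\mathbb E_M\ell[\hat t],\qquad\sqrt M|\hat t|\le CY_M. \tag{17}
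$$

Uniform integrability gives $M\Pr(\Omega_M^c)\le c^{-2}\mathbb E[Y_M^2;\Omega_M^c]\to0$.

On every batch, the value normalized by BN at a unit of channel $k$ has batch mean square at most $|I_k|$. Induction gives $\mathbb E_M|z|^2\le C\,\mathbb E_M\omega^2$ in the BN network, and hence $|T_M|\le C\,\mathbb E_M\omega^2$. By the Cauchy–Schwarz inequality,

$$
M\,\mathbb E[\mathbb E_M\omega^2;\Omega_M^c]\le M\Pr(\Omega_M^c)\,\mathbb E\omega^2+\|\mathbb G_M\omega^2\|_2\sqrt{M\Pr(\Omega_M^c)}\to0. \tag{18}
$$

On $\Omega_M$ we have $|T_M-\mathcal L|\le|\mathbb E_M\ell[0]-\mathcal L|+C|\hat t|\,\mathbb E_M\omega^2$. With Eqns. (17) and (18), this gives $\mathbb E|T_M-\mathcal L|=O(M^{-1/2})$. Since $\mathcal L_{\rm BN}$ is an average of copies of $T_M$ and $\mathcal L_{\rm PN}$ is a copy of $T_P$, the last assertion of the theorem follows.

*Step 2: linearizing the statistics.* Now let $\beta$ be regular. Put $v_M=\sqrt M\hat t$ on $\Omega_M$, and $v_M=0$ otherwise. By (R1), $\phi[t]$ is almost surely differentiable at $0$. By dominated convergence, $\mathbb E\phi[t]$ has a derivative $J$ at $0$, with blocks $J_{kj}=-\gamma_j\mathbb E\nabla_j\phi_k$. Eqns. (16) and (17) give

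$$
v_M=\mathbb G_M\phi[0]+Jv_M+o_p(1).
$$

The matrix $J$ is strictly block triangular, and Eqn. (6) says that $\psi=(I-J)^{-1}\phi[0]$. Therefore $\mathbb E\psi=0$ and

$$
v_M=\mathbb G_M\psi+o_p(1). \tag{19}
$$

*Step 3: expanding the loss.* We attach multipliers to the equations for $\hat t$, as in the Lagrangian view of back-propagation (LeCun, 1988). Put

$$
\Lambda(t)=\ell[t]+\lambda\cdot(\phi[t]-t)=\Psi[t]-\lambda\cdot t.
$$

By Eqn. (17), $T_M=\mathbb E_M\Lambda(\hat t)$ on $\Omega_M$. By Eqns. (5) and (7), the derivative of $\Lambda$ at $0$ has blocks

$$
\dot\Lambda_k=-\gamma_k(\nabla_k\Psi-\mathbb E\nabla_k\Psi),
$$

which have mean zero. Substituting Eqn. (5) into Lemma 2 gives

$$
\mathbb E\Lambda(t)-\mathbb E\Lambda(0)=q(t)+o(|t|^2),\qquad
q(t)=\frac12\sum_{j,k}\gamma_j\gamma_k\,t_j^{\mathsf T}H_{jk}t_k+\sum_k\gamma_k\,\mathbb E[\nabla_k\Psi]\cdot b(t_k).
$$

In particular, $|\mathbb E\Lambda(t)-\mathbb E\Lambda(0)|\le C|t|^2$ on $B$.

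The vector $X=(\psi,\dot\Lambda)$ is centered and square integrable. Define the quadratic form $Q(t,t')=q(t)+t\cdot t'$. Comparison with Eqn. (9) shows that $\mathbb EQ(X)=\mathcal R$. Define $r_M$ by

$$
T_M=\mathbb E_M\Psi+Q(\mathbb E_MX)+r_M. \tag{20}
$$

We claim that $M\,\mathbb E|r_M|\to0$.

On $\Omega_M$,

$$
M(T_M-\mathbb E_M\Psi)=M\big(\mathbb E\Lambda(\hat t)-\mathbb E\Lambda(0)\big)+\sqrt M\,\mathbb G_M\big(\Lambda(\hat t)-\Lambda(0)\big). \tag{21}
$$

By Eqns. (16) and (19), the right side equals

$$
q(v_M)+v_M\cdot\mathbb G_M\dot\Lambda+o_p(1)=Q(\mathbb G_MX)+o_p(1).
$$

Thus $Mr_M\to0$ in probability. By Eqn. (15) and Young's inequality, the absolute value of Eqn. (21) is at most

$$
C|v_M|^2+A_M(1+|v_M|)^{3/2}+A_M'|v_M|\le C\big(1+Y_M^2+A_M^4+(A_M')^2\big),
$$

which is UI. The sequence $Q(\mathbb G_MX)$ is also UI. Finally, Eqn. (18) shows that $M\,\mathbb E[|T_M-\mathbb E_M\Psi|;\Omega_M^c]\to0$. Hence $Mr_M$ is UI, and the claim follows.

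Since $\mathbb E\Psi=\mathcal L$ and $\mathbb EQ(\mathbb E_MX)=\mathcal R/M$, taking expectations in Eqn. (20) proves Eqn. (10).

*Step 4: a finite training set.* Write $Q(x)=x^{\mathsf T}\mathbf Qx$ with $\mathbf Q$ symmetric. Let $\Sigma=\mathbb EXX^{\mathsf T}$, so that $\mathcal R=\operatorname{tr}(\mathbf Q\Sigma)$. Let $\hat\Sigma_P$ be the sample covariance of $X$ on $\mathcal S$, with denominator $P-1$.

Given $\mathcal S$, the average of $X$ over a uniformly chosen batch has mean $\mathbb E_PX$ and covariance $(1/M-1/P)\hat\Sigma_P$. Average Eqn. (20) over all batches, and subtract Eqn. (20) for $\mathcal S$ itself. The terms $\mathbb E_P\Psi$ and $Q(\mathbb E_PX)$ cancel, leaving

$$
\mathcal L_{\rm BN}-\mathcal L_{\rm PN}=\Big(\frac1M-\frac1P\Big)\operatorname{tr}(\mathbf Q\hat\Sigma_P)+\bar r_M-r_P, \tag{22}
$$

where $\bar r_M$ is the average of the batch remainders. Therefore $M$ times the expectation in Eqn. (11) is at most

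$$
C\sup_{n\ge M}\mathbb E|\hat\Sigma_n-\Sigma|+2\sup_{n\ge M}n\,\mathbb E|r_n|.
$$

This tends to zero by the $L^1$ law of large numbers and Step 3. ∎

*Proof of Corollary 1.* Here $\psi=\phi=((Z^2-1)/2,\,Z)$ does not depend on $\vartheta$. We have $\nabla u=(Z,1)$, $\nabla\Psi=f'\nabla u$, $\nabla^2\Psi=f''\nabla u\nabla u^{\mathsf T}$ and $D=\partial_z\ell$. Moreover,

$$
\mathbb E\psi\psi^{\mathsf T}=\begin{pmatrix}(\rho+2)/4&\tau/2\\ \tau/2&1\end{pmatrix},\qquad
\mathbb Eb(\psi)=\Big(\frac{3(\rho+2)}8+\frac12,\ \frac\tau2\Big).
$$

Thus $\nabla u^{\mathsf T}\mathbb E[\psi\psi^{\mathsf T}]\nabla u=V(Z)$ and $\nabla u\cdot(\mathbb Eb(\psi)-\psi)=\frac\tau2+\frac{3(\rho+2)}8Z-\frac{Z^3}2$. Substitution into Eqn. (9) gives Eqn. (12). ∎

### B.5 Proof of Theorem 2

Enlarge $\Theta$ to a cube. Since the data are bounded and $\sigma_k^2\ge\epsilon_k>0$, the population statistics are $C^3$ functions of the parameters, and $J$ and $\lambda$ are $C^2$. Hence $\phi[t]$, $\Lambda(t)$ and their first two $t$-derivatives are bounded and Lipschitz on $\Theta\times B$, uniformly in $\xi$.

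Redefine $Y_M$ as the supremum of $|\mathbb G_MF|$ over $\Theta\times B$ and over these finitely many functions $F$. Apply Eqn. (14) after subtracting the value at the center of the cube, and apply Rosenthal's inequality to that value. This gives $\sup_M\mathbb EY_M^3<\infty$.

Put $\delta=Y_M/\sqrt M$. If $\delta\le c$, then Eqn. (17) holds throughout $\Theta$. Taylor's theorem gives, uniformly on $\Theta$,

$$
\hat t=\mathbb E_M\phi[0]+J\hat t+O(\delta^2),\qquad 
T_M=\mathbb E_M\Psi+\hat t\cdot\mathbb E_M\dot\Lambda+q(\hat t)+O(\delta^3).
$$

The first equation implies $\hat t=\mathbb E_M\psi+O(\delta^2)$. Since $\mathbb E_MX=O(\delta)$, the second implies $|r_M|\le C\delta^3$. This bound also holds when $\delta>c$, because $r_M$ is uniformly bounded. Thus $\mathbb E\sup_\Theta|r_M|\le CM^{-3/2}$.

Applying Lemma 3 in the same way to $X$ and $XX^{\mathsf T}$ gives $\mathbb E\sup_\Theta|\hat\Sigma_P-\Sigma|\le CP^{-1/2}$. The matrix $\mathbf Q$ is bounded on $\Theta$, so Eqn. (22) completes the proof. ∎

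### B.6 Proof of Proposition 1

(i) Let $S^2=\mathbb E_MZ^2-(\mathbb E_MZ)^2$ and $\hat Z=(Z-\mathbb E_MZ)/S$. Since $Z$ is atomless, $S>0$ almost surely. We have $\mathbb E_M\hat Z=0$, $\mathbb E_M\hat Z^2=1$ and $\mathbb E_M\hat ZZ=S$. Expanding the square gives

$$
\mathbb ET_M=\tfrac12(\gamma^2+\beta^2+1)-\gamma\,\mathbb ES,\qquad\mathcal L=\tfrac12(\gamma^2+\beta^2+1)-\gamma. \tag{23}
$$

In Eqn. (12), $f''=1$ and $f'=(\gamma-1)Z+\beta$. Hence $\zeta=(\rho+6)/8$ and $\eta=(1-\gamma)(\rho+6)/8$, which gives $\mathcal R=\gamma(\rho+6)/8$.

By Eqns. (10) and (23), the optimal scale is $\mathbb ES=1-\frac{\rho+6}{8M}+o(1/M)$. The objective $\mathcal L+\frac{\rho+6}{8M}\gamma^2$ from Eqn. (2) is instead minimized at $\gamma=(1+\frac{\rho+6}{4M})^{-1}$.

(ii) Here $\rho=-2$, $\tau=0$ and $Z^3=Z$. The model is well specified, so $\gamma=2$ minimizes $\mathcal L$. Recall that $\operatorname{sig}''(u)=-\operatorname{sig}'(u)\tanh(u/2)$. The penalty in Eqn. (2) is $\gamma^2\operatorname{sig}'(\gamma)/(2M)$. Its derivative at $2$ is $2\operatorname{sig}'(2)(1-\tanh1)/M>0$.

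The derivative of $\mathbb ET_M$ at $\gamma=2$ is the expectation of $F(\hat Z,y)$, where $F(z,y)=(\operatorname{sig}(2z)-y)z$. This function satisfies (A2), and $\mathbb EF(Z,y)=0$. Apply Corollary 1 to the loss $F$, with scale 1 and shift 0. It gives

$$
M\,\frac{d}{d\gamma}\mathbb ET_M\Big|_{\gamma=2}\to\frac12\mathbb E[\partial_z^2F-Z\partial_zF]=\operatorname{sig}'(2)\,(1-2\tanh1)<0.
$$

The function $\mathbb ET_M$ is convex in $\gamma$. It is also coercive, because both labels have positive probability given the inputs. So its minimizers exist and exceed 2 for large $M$. ∎

### B.7 Proof of Proposition 2

Eqn. (23) needs only two moments. Combined with $\mathbb ES^2=1-1/M$, it gives

$$
M(\mathbb ET_M-\mathcal L)=\frac\gamma2\big(1+M\,\mathbb E(S-1)^2\big). \tag{24}
$$

(i) Suppose $M\,\mathbb E(S-1)^2$ is bounded along a subsequence. Then $\sqrt M(S^2-1)$ is tight along it. So is $\sqrt M(\mathbb E_MZ^2-1)$, because $\sqrt M(\mathbb E_MZ)^2\to0$ in probability.

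Let $\chi$ be the characteristic function of $Z^2$. By tightness, there is $a>0$ with $|\chi(a/\sqrt M)|^{2M}\ge\frac12$ along the subsequence. If $Z'$ is an independent copy of $Z$, it follows that

$$
M\,\mathbb E\Big[1-\cos\frac{a(Z^2-Z'^2)}{\sqrt M}\Big]=M\big(1-|\chi(a/\sqrt M)|^2\big)\le\log2.
$$

Fatou's lemma gives $\mathbb E(Z^2-Z'^2)^2<\infty$, which contradicts $\mathbb EZ^4=\infty$.

(ii) Let $\mathbb EZ^4<\infty$ and put $U=S^2-1$. The formula for the variance of a sample variance gives $M\,\mathbb EU^2=\rho+2+O(1/M)$. Since $(S-1)^2=U^2/(1+S)^2$, checking the cases $S<1$, $1\le S<2$ and $S\ge2$ gives

$$
(S-1)^2-\tfrac14U^2\le(-U)_+^3-\tfrac5{36}U^2\mathbf 1\{S\ge2\}.
$$

For the first term, note that $(-U)_+\le(1-\mathbb E_MZ^2)_++\min\{1,(\mathbb E_MZ)^2\}$. The lower-tail bound for nonnegative variables gives $\Pr(\mathbb E_MZ^2\le1-x)\le\exp(-Mx^2/(2\mathbb EZ^4))$. Also $\mathbb E(\mathbb E_MZ)^4=O(M^{-2})$. Therefore $\mathbb E(-U)_+^3=O(M^{-3/2})$.

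For the second term, consider the $M$ disjoint events on which $Z_j^2>32M$ for one index $j$, while $Z_i^2\le8M$ for all $i\ne j$. The latter condition is independent of $Z_j$ and has probability at least $7/8$. On such an event,

$$
S^2\ge\frac{(Z_j-Z_i)^2}{2M}\ge\frac{Z_j^2}{8M}>4,\qquad\text{so}\qquad U\ge\frac{3Z_j^2}{32M}.
$$

Summing over $j$ and combining the estimates gives

$$
M\,\mathbb E(S-1)^2-\frac{\rho+2}4\le CM^{-1/2}-c\,\mathbb E[Z^4;Z^2>32M]. \tag{25}
$$

By Eqn. (24), $\gamma/2$ times the left side equals $M(\mathbb ET_M-\mathcal L)-\mathcal R$.

We may assume $\delta_M\ge M^{-1/2}$. Choose a symmetric atomless probability measure $\pi$ on $\{|x|\ge1\}$ with $\pi(x^2>32M)\ge\sqrt{\delta_M}$ for large $M$. Complete $\frac12x^{-4}\pi(dx)$ to a probability measure by spreading the remaining mass uniformly on $[-1,1]$. This law has a finite fourth moment and variance below 1. Its standardization $Z$ therefore satisfies $\mathbb E[Z^4;Z^2>32M]\ge\frac12\sqrt{\delta_M}$ for large $M$. Eqn. (25) proves the claim.

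(iii) By symmetry, $\mathbb ET_M=\mathbb E(\hat Z_1)_+$, where $\hat Z_1$ is the normalized value of the first sample. Use Step 1 of Appendix B.4 with $\hat t=\mathbb E_M\phi$. The vector $\sqrt M\hat t$ converges, jointly with $Z_1$, to a centered Gaussian vector $(G_1,G_2)$ that is independent of $Z_1$ and has $\mathbb EG_2^2=1$. By Eqn. (5),

$$
\sqrt M\big((\hat Z_1)_+-(Z_1)_+\big)\ \Rightarrow\ -(G_1Z_1+G_2)\mathbf 1\{Z_1>0\}+(-G_2)_+\mathbf 1\{Z_1=0\}.
$$

On $\Omega_M$, the left side is bounded in absolute value by $CY_M$, which is UI. Off $\Omega_M$, it is bounded by $CM$ because $|\hat Z_1|\le\sqrt M$, and we know that $M\Pr(\Omega_M^c)\to0$. So the expectations converge, and their limit is $\frac12\mathbb E(-G_2)_+=1/(2\sqrt{2\pi})$. ∎
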